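\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Esv}{\mathcal{E}^{\mathrm{sv}}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Lower bounds for the block-Lanczos method\\ for the matrix sign function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in exact arithmetic, replacing one starting vector by a block can multiply the number of Lanczos iterations needed for the matrix sign function by an arbitrarily large factor.
Let the spectrum lie in $[-1,-a]\cup[a,1]$, let $g$ be the Green's function of this set, and place the jump at $t\in(0,a)$.
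As $\varepsilon\to0$, the worst-case number of iterations until a unit column first has error at most $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/g(0)$ for block size one, and to $\log(1/\varepsilon)/g(t)$ for every larger fixed block size.
The ratio is unbounded as $t\to a$.
For a suitable matrix with one additional outlying eigenvalue, the slowdown occurs with high probability in every column of a Gaussian starting block.
These examples limit any refinement of the block-Lanczos error bounds of Xu and Chen.
\end{abstract}

\section{Introduction}

The block-Lanczos method for matrix function approximation (block-Lanczos-FA) computes approximations to $f(\vec H)\vec v_1,\ldots,f(\vec H)\vec v_b$, for Hermitian $\vec H$, from a single block-Krylov subspace.
This subspace contains the Krylov subspace of each $\vec v_i$, so one expects the block method to need no more iterations than separate single-vector runs.

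Xu and Chen \cite{XC} give a posteriori error bounds for block-Lanczos-FA with piecewise analytic $f$.
They point out that the expectation is correct for positive definite linear systems in the energy norm, and that in general a larger block often helps, though not always \cite[\S1.3]{XC}.
In their experiment with the sign function and a Gaussian starting block, the iteration count falls roughly like $1/b$ and their bound follows it \cite[\S3.3]{XC}.
Could a sharper analysis guarantee that, for such functions, the block method converges at least about as fast as the single-vector method?

In this paper, we show that it could not.
When the jump is away from the center of the spectral gap, a Ritz value between the center and the jump can cause an error exponentially larger than necessary.
A single-vector run cannot keep such a Ritz value at every iteration.
A block run can, even with $b=2$ and a Gaussian starting block.
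For two spectral intervals of equal length, we determine the resulting worst-case iteration count, including its leading constant, for every block size (Theorem~\ref{thm:main} and Corollary~\ref{cor:count}).
For other spectra, we show that, after the matrix is enlarged, a second column can hold a Ritz value at almost any prescribed point (Theorem~\ref{thm:any}).
The lower bounds concern the true error.
They therefore apply to every choice of shift and contour in \cite[Theorem~2.1]{XC}, and to every other valid stopping criterion.

\subsection{Notation}

All computations are in exact arithmetic.
We write $\|\cdot\|$ for the Euclidean and operator norms and $\Lambda(\vec H)$ for the spectrum.
The columns of the $n\times b$ starting block $\vec V$ are $\vec v_1,\ldots,\vec v_b$.
For $F=(F_1,\ldots,F_b):\R\to\R^b$ and a positive measure $\nu$, we put
\[
 F(\vec H)\circ\vec V:=\sum_{i=1}^bF_i(\vec H)\vec v_i,
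 \qquad \|F\|_\nu^2:=\int\|F(x)\|^2\dd\nu(x).
\]
For $0<a<1$, let $S:=[-1,-a]\cup[a,1]$.
In the gap $|x|<a$, the Green's function of $S$ with pole at infinity is
\[
 g(x):=\operatorname{artanh}\sqrt{\frac{a^2-x^2}{1-x^2}},
 \qquad\text{so that}\qquad
 \cosh 2g(x)=\frac{1+a^2-2x^2}{1-a^2}.
\]
It decreases strictly to zero on $[0,a)$.
We call $\vec H$ \emph{admissible} if its eigenvalues lie in $S$, except for at most one eigenvalue $\lambda\ge2$.

\subsection{The block-Lanczos method for the step function}

Let the columns of $\vec Q_k$ be an orthonormal basis of
$\Kry_k=\operatorname{span}\{\vec V,\vec H\vec V,\ldots,\vec H^{k-1}\vec V\}$, and let $\vec T_k=\vec Q_k^*\vec H\vec Q_k$.
The eigenvalues of $\vec T_k$ are the Ritz values.
The $k$-th block-Lanczos-FA iterate is $\vec Q_kf(\vec T_k)\vec Q_k^*\vec V$, which does not depend on the choice of basis.
Since $\vec Q_k\vec Q_k^*$ fixes $\vec H^j\vec V$ for $j<k$, every polynomial $q$ satisfies
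\begin{equation}\label{eq:exact}
\begin{aligned}
 q(\vec T_k)\vec Q_k^*\vec V&=\vec Q_k^*q(\vec H)\vec V&&\text{if }\deg q\le k,\\
 \vec Q_kq(\vec T_k)\vec Q_k^*\vec V&=q(\vec H)\vec V&&\text{if }\deg q<k.
\end{aligned}
\end{equation}

Let $s_t$ be the indicator function of $[t,\infty)$.
We study the error in column $i$,
\[
 \E_{k,i}(t):=\|s_t(\vec H)\vec v_i-\vec Q_ks_t(\vec T_k)\vec Q_k^*\vec v_i\|.
\]
It is a lower bound for both the operator norm and the Frobenius norm of the block error.
The error for the sign function $2s_t-1$ is twice as large.
We write $\Esv_k(t;\vec v)$ for the error of the single-vector run started from $\vec v$.
Finally,
\[
 \rho_k(w;\vec v):=\min\{\|r(\vec H)\vec v\|:\deg r\le k,\ r(w)=1\}
\]
is the norm of the $k$-th MINRES residual for $(\vec H-w\vec I)\vec x=\vec v$.

We will need the following standard facts about a single-vector run from a unit vector $\vec v$.
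Let $m$ be the grade of $\vec v$, that is, the dimension of the invariant subspace it generates.
The run produces orthonormal vectors $\vec q_j=p_j(\vec H)\vec v$ for $0\le j<m$, where $p_j$ is a real polynomial of degree $j$.
In this basis, $\vec H$ acts as a real tridiagonal matrix $\vec J$ with positive off-diagonal entries.
The zeros of $p_j$ are the Ritz values at step $j$.
Expanding $r$ in the $p_j$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:kernel}
 \rho_k(w;\vec v)=\frac1{\|\vec p_k(w)\|},
 \qquad \vec p_k(x):=(p_0(x),\ldots,p_k(x))^{\mathsf T},\qquad k<m.
\end{equation}

\subsection{Past work and existing error bounds}

For $b=1$, van den Eshof et al.\ \cite[\S4.3]{EFLSV} discuss the peaks in the sign function error caused by Ritz values near the jump.
They note that such a peak can be avoided by skipping one iteration.
On an example whose jump is off center, they observe nearly optimal accuracy at every other step.
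Amsel et al.\ \cite{ACGMM} report similar overall behavior.
On the theoretical side, Denisov and Simon \cite{DS} prove that two consecutive orthogonal polynomials cannot both vanish very near a given point outside the support.
Chen, Greenbaum, Musco, and Musco \cite{CGMM} bound the step function error by the error for a linear system shifted to the jump, and compare some of the iterates for that system with MINRES.
On $S$, this approach leads to the rate $e^{-kg(t)}$.
For Stieltjes functions of positive definite matrices, the single-vector method is known to be nearly optimal at every step \cite{Sch,CP}.

For $b>1$, the comparison with separate runs on positive definite systems follows from the optimality of block-CG \cite{OL}.
Upper bounds for other functions appear in \cite{FLS,XC,Sim,MR}.
We know of no earlier result showing that a Gaussian block can have a worse exponential rate for block-Lanczos-FA than its columns have separately.

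Our construction uses two familiar facts.
Orthogonal polynomials can have a fixed zero in a gap along an arithmetic progression of degrees, as happens for periodic Jacobi matrices \cite{Simon}.
Also, removing a large outlying eigenvalue costs one polynomial degree \cite[\S3.1]{Gre}.
What we add is that a simple outlier imposes this cost on only one direction of a block.
That direction is then one iteration out of step with the others.

\section{Analysis}

Our main result bounds the error from below in every column and at every iteration up to a prescribed horizon $K$.

\begin{theorem}\label{thm:main}
Fix $0<\sigma<t<a<1$.
There is a constant $C$, depending only on $\sigma,t,a$, with the following property.
Let $b\ge2$, $K\ge1$, and $0<\delta\le1/2$, and consider the inequalities
\begin{equation}\label{eq:main}
 \E_{k,i}(t)\ge\Big(\frac{\delta}{Kb}\Big)^{C}e^{-kg(\sigma)}\,\|\vec v_i\|
 \qquad\text{for all }1\le k\le K,\ 1\le i\le b.
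\end{equation}
\begin{enumerate}
\item[(i)] There is a diagonal matrix $\vec H$ of order $n\le CK(b+\log(K/\delta))$, with one eigenvalue equal to $100/(t-\sigma)$ and all others in $S$, such that \eqref{eq:main} holds with probability at least $1-\delta$ when $\vec V$ has independent real standard Gaussian entries.
\item[(ii)] There are a diagonal matrix $\vec H$ of order $2b(K+1)+1$ with $\Lambda(\vec H)\subset S$, and a deterministic block $\vec V$, for which \eqref{eq:main} holds.
\end{enumerate}
In both cases $\dim\Kry_{K+1}=(K+1)b$ (in (i), on the same event), so no deflation occurs.
\end{theorem}

The parameter $\sigma$ may be arbitrarily close to $t$.
The condition number of $\vec H-t\vec I$ does not depend on $K$, $b$, or $\delta$.
In (i), the order $n$ is within a logarithmic factor of the dimension of the Krylov subspace.

To interpret the theorem, and at one point in its proof, we need two upper bounds.
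They play an auxiliary role, and we claim no priority for them in the case $b=1$.
Proofs are given in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:minres}
For all Hermitian $\vec H$, all $\vec V$, all $w\in\R$, and all $k\ge1$, we have $\E_{k,i}(w)\le\rho_k(w;\vec v_i)$.
\end{lemma}

\begin{lemma}\label{lem:single}
Suppose $\ell_-<w<t<\ell_+$ and $\vec H$ has no eigenvalue in $(\ell_-,\ell_+)$.
Then, for all $\vec v\ne\vec0$ and $k\ge1$,
\[
 \min_{1\le j\le k}\Esv_j(t;\vec v)\le\frac{1+\chi}{2\sqrt\chi}\,\rho_k(w;\vec v),
 \qquad \chi:=\frac{(\ell_+-w)(t-\ell_-)}{(\ell_+-t)(w-\ell_-)}.
\]
\end{lemma}

For admissible $\vec H$ and $0\le w<a$, we have
\begin{equation}\label{eq:cheb}
 \rho_k(w;\vec v)\le6e^{-(k-2)g(w)}\|\vec v\|.
\end{equation}
To see this, evaluate the Chebyshev polynomial of degree $j=\lfloor(k-1)/2\rfloor$ at $(1+a^2-2x^2)/(1-a^2)$, multiply by $\lambda-x$, and normalize at $w$.
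Here $\lambda=2$ if there is no outlier.
The result vanishes at $\lambda$ and has modulus at most $3/\cosh(2jg(w))$ on $S$.

Lemma~\ref{lem:single} with $w=0$ and $\ell_\pm=\pm a$ now gives
\begin{equation}\label{eq:fast}
 \min_{1\le j\le k}\Esv_j(t;\vec v)\le\frac{6a}{\sqrt{a^2-t^2}}\,e^{-(k-2)g(0)}\|\vec v\|.
\end{equation}
This applies to the matrices and columns of Theorem~\ref{thm:main}.
Since $g(0)>g(\sigma)$, those columns converge exponentially faster when they are run separately.
Both exponents are best possible.

\begin{corollary}\label{cor:count}
Fix $0<t<a<1$ and $b\ge1$.
Let $k_b(\varepsilon)$ be the least $k$ such that
$\min_{1\le j\le k}\E_{j,i}(t)\le\varepsilon\|\vec v_i\|$
for every Hermitian $\vec H$ with $\Lambda(\vec H)\subset S$, every $\vec V$ with $b$ columns, and every $i$.
Then
\[
 \lim_{\varepsilon\to0}\frac{k_b(\varepsilon)}{\log(1/\varepsilon)}
 =\begin{cases}1/g(0),&b=1,\\ 1/g(t),&b\ge2.\end{cases}
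\]
The same limits hold if $\vec H$ ranges over all admissible matrices.
\end{corollary}

The ratio $g(0)/g(t)$ is about $5$ for $a=0.1$ and $t=0.098$, and it tends to infinity as $t\to a$.
For a narrow gap, $g(0)\approx a$ and $g(t)\approx\sqrt{a^2-t^2}$.
These are the arithmetic and geometric means of the distances from the jump to the two ends of the gap.

The lower bounds all come from one inequality.
Suppose $w<t$ and $s_w(\vec H)\vec v_i=s_t(\vec H)\vec v_i$.
Let $\vec\Pi_k:=\vec Q_k(s_w-s_t)(\vec T_k)\vec Q_k^*$ be the orthogonal projector onto the Ritz vectors with Ritz values in $[w,t)$.
The iterates for $s_w$ and $s_t$ differ by $\vec\Pi_k\vec V$, so Lemma~\ref{lem:minres} gives
\begin{equation}\label{eq:key}
 \E_{k,i}(t)\ge\|\vec\Pi_k\vec v_i\|-\rho_k(w;\vec v_i).
\end{equation}
Our task is to keep a Ritz value just below $t$, and to show that it carries enough weight.

\subsection{A discrete measure}

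Let $\varphi$ be uniformly distributed on $\{\pi l/K:0\le l<2K\}$, and put
\[
 Y(\varphi):=\frac{1+a^2}2+\frac{1-a^2}2\cos\varphi .
\]
Let $\nu$ be the law of $\pm\sqrt{Y(\varphi)}$, with an independent uniform sign.
This is a symmetric probability measure on $S$.
It has $2K+2$ atoms, including $\pm a$ and $\pm1$, and each has mass at least $1/(4K)$.
With $\theta:=(\sigma+t)/2$, define a second probability measure by
\begin{equation}\label{eq:mu}
 \dd\mu(x):=(1+\theta/x)\dd\nu(x),\qquad\text{so that}\qquad\mu\ge(1-\theta/a)\nu .
\end{equation}

\begin{lemma}\label{lem:measure}
Let $1\le k\le K$, and let $q$ be a real polynomial of degree less than $k$.
\begin{enumerate}
\item[(i)] For $|x|<a$, we have $|q(x)|\le\sqrt{2k}\,e^{kg(x)}\|q\|_\nu$.
\item[(ii)] We have $\|s_t-q\|_\nu\ge\dfrac{a}{2(k+1)}\,e^{-kg(0)}$.
\item[(iii)] Let $j=\lfloor(k-1)/2\rfloor$.
There is a real polynomial $\psi$ with $\deg\psi\le2j$ and $\|\psi\|_\mu=1$ such that $\int(x-\theta)\psi r\dd\mu=0$ whenever $\deg r\le2j$.
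\end{enumerate}
\end{lemma}

\begin{proof}
Write $q(x)=q_0(x^2)+xq_1(x^2)$.

(i) Put $N_l^2=\mathbb E\,q_l(Y(\varphi))^2$ for $l=0,1$.
By symmetry, $\|q\|_\nu^2\ge N_0^2+a^2N_1^2$.
Each $q_l(Y(\varphi))$ is a trigonometric polynomial of degree at most $(k-1)/2$.
It involves at most $k$ exponentials, which are orthonormal on our grid.
Since $x^2=Y(\pi+2\ii g(x))$, the Cauchy--Schwarz inequality gives $|q_l(x^2)|\le\sqrt k\,e^{kg(x)}N_l$.
Hence $|q(x)|\le\sqrt k\,e^{kg(x)}(N_0+aN_1)$, which implies (i).

(ii) On $S$, the odd part of $s_t-q$ is $x\big(\frac1{2|x|}-q_1(x^2)\big)$.
Moreover, $\deg q_1<d:=\lfloor k/2\rfloor$, so $q_1(Y(\varphi))$ is orthogonal to $e^{\ii d\varphi}$ on the grid.
Therefore
\[
 \|s_t-q\|_\nu\ge\frac a2\,\big|\mathbb E\big[Y(\varphi)^{-1/2}e^{-\ii d\varphi}\big]\big|.
\]
With $\zeta=(1-a)/(1+a)=e^{-2g(0)}$, we have $Y(\varphi)=\frac14(1+a)^2|1+\zeta e^{\ii\varphi}|^2$.
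The binomial series then gives
\[
 Y(\varphi)^{-1/2}=\frac2{1+a}\sum_{l,l'\ge0}c_lc_{l'}(-\zeta)^{l+l'}e^{\ii(l-l')\varphi},
 \qquad c_l=4^{-l}\binom{2l}l\ge\frac1{2l+1}.
\]
The terms that survive in the expectation have $l-l'\equiv d\pmod{2K}$, so they all have sign $(-1)^d$.
Keeping only $(l,l')=(d,0)$ gives the lower bound $ac_d\zeta^d/(1+a)$, which implies (ii).

(iii) The signed measure $(x-\theta)\dd\mu=x^{-1}(x^2-\theta^2)\dd\nu$ is odd.
The integral thus vanishes whenever $\psi$ and $r$ are both even.
Among polynomials of degree at most $2j$, the even ones have dimension $j+1$ and the odd ones have dimension $j$.
So for some nonzero even $\psi$, the integral also vanishes for every odd $r$.
We can normalize $\psi$ because $\mu$ has more than $2j$ atoms.
\end{proof}

\subsection{From a Ritz value to an error in every column}

Put $L:=Kb/\delta$.
Since $L\ge4$, constant factors can be absorbed into powers of $L$.

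\begin{lemma}\label{lem:reduce}
Let $\vec H$ be real and admissible.
Let $\vec V$ be a real random block such that $\vec V\vec O$ has the same law as $\vec V$ for every orthogonal $b\times b$ matrix $\vec O$.
Suppose $\gamma\ge L^{-C_0}$ and $k_0\le C_0\log L$, and suppose that on an event $\Omega$:
\begin{enumerate}
\item[(a)] $\|\vec V\|\le2$;
\item[(b)] $\|F(\vec H)\circ\vec V\|\ge\gamma\|F\|_\nu$ for every function $F:\R\to\R^b$;
\item[(c)] $\vec T_k$ has an eigenvalue in $(\sigma,t)$ for every $k$ with $k_0\le k\le K$.
\end{enumerate}
Then \eqref{eq:main} holds on $\Omega$ outside an event of probability at most $\delta/2$, with $C$ depending only on $C_0,\sigma,t,a$.
\end{lemma}

\begin{proof}
We use \eqref{eq:key} with $w=0$.
On $\Omega$, let $k_0\le k\le K$, and let $\vec y$ be a real unit Ritz vector with Ritz value $\vartheta\in(\sigma,t)$.
Write $\vec y=P(\vec H)\circ\vec V$, where $P$ is a vector polynomial of degree less than $k$.
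By \eqref{eq:exact},
\[
 1=\vec y^*\vec y=\sum_iP_i(\vartheta)\,\vec y^*\vec v_i\le\|P(\vartheta)\|\,\|\vec\Pi_k\vec V\|.
\]
By (b), $\|P\|_\nu\le1/\gamma$.
Applying Lemma~\ref{lem:measure}(i) to each entry of $P$, and using $g(\vartheta)\le g(\sigma)$, we obtain
\begin{equation}\label{eq:weight}
 \|\vec\Pi_k\vec V\|\ge\gamma(2k)^{-1/2}e^{-kg(\sigma)}.
\end{equation}

We next pass to individual columns.
Replacing $\vec V$ by $\vec V\vec O$ does not change $\Kry_k$ or $\vec\Pi_k$.
Hence $\vec\Pi_k\vec V$ has the same law as $\vec\Pi_k\vec V\vec O$, where $\vec O$ is independent and Haar distributed.
A coordinate of a uniform unit vector in $\R^b$ has modulus below $\tau$ with probability at most $\tau\sqrt b$.
Taking the coordinate along a top right singular vector of $\vec\Pi_k\vec V$ gives
\[
 \mathbb P\big(\|\vec\Pi_k\vec v_i\|<L^{-2}\|\vec\Pi_k\vec V\|\big)\le L^{-2}\sqrt b .
\]
The union of these events over $k\le K$ and $i\le b$ has probability at most $\delta/2$.
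On the rest of $\Omega$, \eqref{eq:cheb}, \eqref{eq:key}, and \eqref{eq:weight} show that
\[
 \E_{k,i}(t)\ge L^{-C_0-3}e^{-kg(\sigma)}-12e^{-(k-2)g(0)},\qquad k_0\le k\le K.
\]
Since $g(0)>g(\sigma)$, there is a constant $C_1\ge C_0$ such that the second term is at most half the first when $k\ge C_1\log L$.
As $\|\vec v_i\|\le2$, this proves \eqref{eq:main} for those $k$.

Now let $k<C_1\log L$, with $k\le K$.
The error vector in column $i$ has the form $F(\vec H)\circ\vec V$, where $F_i=s_t-q$ and $\deg q<k$.
By (b) and Lemma~\ref{lem:measure}(ii),
\[
 \E_{k,i}(t)\ge\frac{\gamma a}{2(k+1)}e^{-kg(0)}\ge L^{-C_2}
\]
for a constant $C_2$.
This proves \eqref{eq:main} for the remaining $k$.
\end{proof}

\subsection{The two constructions}

It remains to verify (a)--(c).
Condition (b) also gives $\dim\Kry_{K+1}=(K+1)b$, because $\nu$ has more than $K$ atoms.
Throughout this subsection, $\eta:=(t-\sigma)/100$.

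\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $N$ be an integer, to be chosen below.
Give each atom $x$ of $\mu$ the multiplicity $n_x=\lceil N\mu(x)\rceil$ in $\vec H$, and add the simple eigenvalue $\lambda=1/\eta$.
Then $n\le N+2K+3$.
Since \eqref{eq:main} is homogeneous in $\vec V$, we may give the entries of $\vec V$ variance $1/N$.
Let $\vec V_x$ consist of the rows belonging to $x$, let $\vec G_x=\vec V_x^*\vec V_x$, and let $\vec c^*$ be the row belonging to $\lambda$.

For $p\ge p'$, the singular values of a $p\times p'$ standard Gaussian matrix all lie within $\sqrt{p'}+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ \cite[Theorem~II.13]{DSz}.
Apply this to each $\sqrt N\,\vec V_x$ and to $\sqrt N\,\vec c$, with $u^2=2\log(8(2K+3)/\delta)$.
We have $N\mu(x)\ge N(1-\theta/a)/(4K)$.
Also, a standard Gaussian variable has modulus below $\delta/4$ with probability at most $\delta/4$.
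Therefore, for $N=\lceil C_3K(b+\log(K/\delta))\rceil$ with $C_3$ large enough, the event $\Omega$ on which
\begin{equation}\label{eq:event}
 \|\vec G_x-\mu(x)\vec I\|\le\eta\,\mu(x)\ \text{ for all atoms }x,
 \qquad \frac{\delta}{4\sqrt N}\le\|\vec c\|\le1
\end{equation}
has probability at least $1-\delta/2$.
We work on $\Omega$.

Condition (a) holds because $\|\vec V\|^2\le2+\eta$.
For every $F$,
\begin{equation}\label{eq:frame}
 \|F(\vec H)\circ\vec V\|^2\ge(1-\eta)\|F\|_\mu^2+|\vec c^*F(\lambda)|^2 .
\end{equation}
By \eqref{eq:mu}, condition (b) holds with $\gamma=\frac12\sqrt{1-\theta/a}$.

For (c), let $k_0$ be the least integer with $\lambda^{1-k_0}\le\eta\delta/(4\sqrt N)$.
Then $k_0=O(\log L)$.
Fix $k$ with $k_0\le k\le K$, and take $j$ and $\psi$ from Lemma~\ref{lem:measure}(iii).
Choose a unit vector $\vec u\in\R^b$ and a vector polynomial $P$ as follows:
\[
 \begin{array}{lll}
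 k=2j+1:\quad&\vec u\perp\vec c,&P(x)=\psi(x)\vec u;\\[3pt]
 k=2j+2:\quad&\vec u=\vec c/\|\vec c\|,\quad&P(x)=(1-x/\lambda)\psi(x)\vec u.
 \end{array}
\]
The first choice is possible because $b\ge2$.
In both cases, $\deg P<k$ and $\vec c^*P(\lambda)=0$.
The vector $\vec y=P(\vec H)\circ\vec V$ lies in $\Kry_k$, and $\|\vec y\|\ge1/2$ by \eqref{eq:frame}.
We show that it is an approximate Ritz vector for $\theta$.

Let $\vec z=R(\vec H)\circ\vec V$, with $\deg R<k$, be any real unit vector in $\Kry_k$, and put $r=\vec u^*R$.
By \eqref{eq:frame}, $\|R\|_\mu\le2$ and $|\vec c^*R(\lambda)|\le1$.
Since $\vec y$ has no component along the outlying eigenvector,
\[
 \vec z^*(\vec H-\theta\vec I)\vec y=\sum_x(x-\theta)R(x)^*\vec G_xP(x),
\]
where the sum is over the atoms of $\mu$.
At each atom, $|x-\theta|\le2$ and $|x/\lambda|\le\eta$.
So \eqref{eq:event} gives $\|\vec G_xP(x)-\mu(x)\psi(x)\vec u\|\le3\eta\,\mu(x)|\psi(x)|$, and the Cauchy--Schwarz inequality yields
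\begin{equation}\label{eq:approx}
 \Big|\vec z^*(\vec H-\theta\vec I)\vec y-\int(x-\theta)\psi r\dd\mu\Big|\le12\eta .
\end{equation}

If $k$ is odd, then $\deg r\le2j$ and the integral vanishes.
If $k$ is even, write
\[
 r(x)=(1-x/\lambda)\tilde r(x)+r(\lambda)(x/\lambda)^{k-1},\qquad\deg\tilde r\le k-2=2j.
\]
Here $|r(\lambda)|\le1/\|\vec c\|$, so the last term has modulus at most $\lambda^{1-k}/\|\vec c\|\le\eta$ on $S$.
It follows that $\|\tilde r\|_\mu\le(2+\eta)/(1-\eta)\le3$ and $\|r-\tilde r\|_\mu\le4\eta$.
The integral in \eqref{eq:approx} vanishes with $\tilde r$ in place of $r$, so its modulus is at most $8\eta$.

In either case, maximizing over $\vec z$ gives
\[
 \|(\vec T_k-\theta\vec I)\vec Q_k^*\vec y\|\le20\eta\le40\eta\,\|\vec Q_k^*\vec y\|.
\]
Thus $\vec T_k$ has an eigenvalue within $40\eta<(t-\sigma)/2$ of $\theta$.
This proves (c), and Lemma~\ref{lem:reduce} completes the proof.
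\end{proof}

When we are free to choose $\vec V$, a heavily weighted eigenvalue inside $S$ can take the place of the outlier.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\vec D$ be the diagonal matrix of the atoms of $\mu$, and let $\vec d$ have entries $\sqrt{\mu(x)}$.
Let $x_0\in[a,1]$ be the midpoint of a longest interval between consecutive positive atoms.
Its distance from every atom is at least $\Delta=(1-a)/(2K)$.
Put
\[
 \vec H=\underbrace{\vec D\oplus\cdots\oplus\vec D}_{b\text{ copies}}{}\oplus(x_0).
\]
For $i<b$, let $\vec w_i$ be the vector $\vec d$ placed in the $i$-th summand.
Let $\vec w_b=\eta\Delta(\vec D-x_0\vec I)^{-1}\vec d\oplus1$, placed in the last two summands.
These vectors generate mutually orthogonal invariant subspaces, and the first part of $\vec w_b$ has norm at most $\eta$.
Hence $\vec W=[\vec w_1,\ldots,\vec w_b]$ satisfies (a), and it satisfies (b) with $\gamma=\frac12\eta\Delta\sqrt{1-\theta/a}$.

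We check (c) with $k_0=1$, taking $j$ and $\psi$ as before.
If $k=2j+1$, then $\psi(\vec H)\vec w_1$ is a Ritz vector with Ritz value $\theta$.
If $k=2j+2$, let
\[
 \vec y=(\vec H-x_0\vec I)\psi(\vec H)\vec w_b=\eta\Delta\,\psi(\vec D)\vec d\oplus0 .
\]
By orthogonality, it suffices to test $(\vec H-\theta\vec I)\vec y$ against unit vectors $\vec z=r(\vec H)\vec w_b$ with $\deg r<k$.
The last entry of $\vec z$ is $r(x_0)$, so $|r(x_0)|\le1$.
Write $r=(x-x_0)\tilde r+r(x_0)$ with $\deg\tilde r\le2j$.
By Lemma~\ref{lem:measure}(iii), the term containing $\tilde r$ contributes nothing, and
\[
 |\vec z^*(\vec H-\theta\vec I)\vec y|=|r(x_0)|\,|\vec w_b^*(\vec H-\theta\vec I)\vec y|\le2\eta\|\vec y\|.
\]
So there is a Ritz value within $2\eta$ of $\theta$, which proves (c).

Conditions (a)--(c) are unchanged when $\vec W$ is replaced by $\vec V=\vec W\vec O$ with $\vec O$ orthogonal.
Applying Lemma~\ref{lem:reduce} with $\vec O$ Haar distributed shows that \eqref{eq:main} holds for some $\vec O$.
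\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The upper bound for $b=1$ follows from \eqref{eq:fast}.
For $b\ge2$, it follows from Lemma~\ref{lem:minres} and \eqref{eq:cheb} with $w=t$.
Both hold for all admissible matrices.

For the lower bound with $b\ge2$, fix $G>g(t)$ and choose $\sigma\in(0,t)$ with $g(\sigma)<G$.
Apply Theorem~\ref{thm:main}(ii) with $\delta=1/2$ and $K=\lfloor\log(1/\varepsilon)/G\rfloor$.
For every $k\le K$, the ratio $\E_{k,i}(t)/\|\vec v_i\|$ is at least $(2Kb)^{-C}\varepsilon^{g(\sigma)/G}$.
This exceeds $\varepsilon$ when $\varepsilon$ is small, so $k_b(\varepsilon)>K$.
Now let $G\downarrow g(t)$.
For $b=1$, take $\vec H=\vec D$ and let $\vec v$ have entries $\sqrt{\nu(x)}$.
The same argument applies with $G>g(0)$, using Lemma~\ref{lem:measure}(ii).
\end{proof}

\section{Other spectra}

The examples above use a particular measure on two intervals.
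If the matrix may be enlarged and the second column may be chosen, then the first column needs no special structure.

\begin{theorem}\label{thm:any}
Let $\vec H$ be Hermitian, let $\vec v$ be a unit vector of grade $m\ge2$, and let $\theta\in\R\setminus\Lambda(\vec H)$ with $\theta\ne\vec v^*\vec H\vec v$.
There are a real symmetric matrix $\vec H'$ of order $m-1$, with
$\operatorname{dist}(\theta,\Lambda(\vec H'))\ge\operatorname{dist}(\theta,\Lambda(\vec H))$,
and a unit vector $\vec v_2$ orthogonal to $\vec v_1=\vec v\oplus\vec0$, such that the run on $\vec H\oplus\vec H'$ and $[\vec v_1,\vec v_2]$ has the following properties for every $1\le k<m$.
\begin{enumerate}
\item[(i)] We have $\dim\Kry_k=2k$, and $\theta$ is a Ritz value.
It has a unit Ritz vector $\vec y$ with $|\vec y^*\vec v_1|\ge\rho_k(\theta;\vec v)/\sqrt2$.
\item[(ii)] If $w<\theta<t$ and $\vec H$ has no eigenvalue in $[w,t]$, then
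\[
 \frac{\rho_k(\theta;\vec v)}{\sqrt2}-\rho_k(w;\vec v)\le\E_{k,1}(t)\le\rho_k(t;\vec v).
\]
\end{enumerate}
\end{theorem}

Suppose some $w<t$ in the gap has $\rho_k(w;\vec v)\ll\rho_k(t;\vec v)$.
This is the situation in which Lemma~\ref{lem:single} improves on Lemma~\ref{lem:minres}.
Taking $\theta$ just below $t$ shows that a second column can remove the whole improvement, up to a factor of about $\sqrt2$.

Taking $\theta=t$ in (i) shows that the separation of the Ritz values from the jump, which is assumed in \cite[\S3.3]{XC}, can fail at every iteration $k<m$.
Skipping iterations, the remedy for $b=1$, does not restore it.

\begin{proof}
Index the rows of the tridiagonal matrix $\vec J$ of $(\vec H,\vec v)$ by $0,\ldots,m-1$.
The $(0,0)$ entry of $\vec J-\theta\vec I$ is nonzero.
Let $\vec Z$ be its Schur complement, with rows indexed by $1,\ldots,m-1$.
Put $\vec\Sigma=\operatorname{diag}((-1)^l)_{l=1}^{m-1}$ and
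\[
 \vec H'=\theta\vec I-\vec\Sigma\vec Z\vec\Sigma .
\]
Since $\vec Z^{-1}$ is a principal submatrix of $(\vec J-\theta\vec I)^{-1}$, we have
$\|(\vec H'-\theta\vec I)^{-1}\|\le\|(\vec H-\theta\vec I)^{-1}\|$.
This proves the claim about distances.

Let $\vec q_1',\ldots,\vec q_{m-1}'$ be the coordinate vectors of the second summand, and set $\vec v_2=(\vec q_1+\vec q_1')/\sqrt2$.
The matrix $\vec H'$ is tridiagonal, and its $(l,l+1)$ entry equals that of $\vec J$.
We claim that
\begin{equation}\label{eq:basis}
 \Kry_k=\operatorname{span}\{\vec q_0,\ldots,\vec q_{k-1},\ \vec q_1',\ldots,\vec q_{k-1}',\ \vec q_k+\vec q_k'\},\qquad1\le k<m.
\end{equation}
This holds for $k=1$.
In the step from $k$ to $k+1$, multiplying $\vec q_{k-1}$ by the matrix supplies $\vec q_k$, and hence also $\vec q_k'$.
Multiplying $\vec q_k+\vec q_k'$ then supplies $\vec q_{k+1}+\vec q_{k+1}'$, and no other new direction appears.
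This proves \eqref{eq:basis}.

Let $\vec z\in\R^m$ be $\vec p_k(\theta)$ padded with zeros, and let $\hat{\vec z}$ be $\vec z$ with entry $0$ removed.
By the three-term recurrence, entries $0,\ldots,k-1$ of $(\vec J-\theta\vec I)\vec z$ vanish.
Let $\omega$ be its entry $k$.
Because entry $0$ vanishes, the remaining entries form the vector $\vec Z\hat{\vec z}$.
Now put $\vec z'=(-1)^k\vec\Sigma\hat{\vec z}$.
Then
\[
 (\vec H'-\theta\vec I)\vec z'=-(-1)^k\vec\Sigma\vec Z\hat{\vec z}
\]
vanishes in positions $1,\ldots,k-1$ and equals $-\omega$ in position $k$.

Consider $\tilde{\vec y}=\sum_lz_l\vec q_l+\sum_lz_l'\vec q_l'$.
It lies in $\Kry_k$ because $z_k=z_k'$.
By the preceding paragraph, $(\vec H\oplus\vec H'-\theta\vec I)\tilde{\vec y}$ is orthogonal to every vector listed in \eqref{eq:basis}.
So $\tilde{\vec y}$ is a Ritz vector for $\theta$.
Moreover, $\vec v_1^*\tilde{\vec y}=1$ and $\|\tilde{\vec y}\|^2\le2\|\vec p_k(\theta)\|^2$.
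Together with \eqref{eq:kernel}, this proves (i).

Since $\vec v_1$ lies in the first summand, enlarging the matrix changes neither its MINRES residuals nor the equality of its images under $s_w$ and $s_t$.
Part (ii) now follows from (i), \eqref{eq:key}, and Lemma~\ref{lem:minres}.
\end{proof}

The theorem also gives a separation that does not require selecting the best single-vector iterate.
Take $\vec H=\vec D$, let $\vec v$ have entries $\sqrt{\nu(x)}$, and let $0<\theta<t<a$.
The single-vector Ritz values are symmetric about zero, and at most one lies in $(-a,a)$; see the proof of Lemma~\ref{lem:single}.
So none lies in $(0,a)$, and $\Esv_k(t;\vec v)=\Esv_k(w;\vec v)$ for all $w\in(0,t)$.
We bound this by Lemma~\ref{lem:minres} and \eqref{eq:cheb}, and let $w\downarrow0$.
For the block run, we use Theorem~\ref{thm:any}(ii) with $w=0$, together with Lemma~\ref{lem:measure}(i).
For every $1\le k<K$, the result is
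\[
 \Esv_k(t;\vec v)\le6e^{-(k-2)g(0)},
 \qquad
 \E_{k,1}(t)\ge\frac{e^{-(k+1)g(\theta)}}{2\sqrt{k+1}}-6e^{-(k-2)g(0)} .
\]

\section{Conclusion and outlook}

For the step function on two intervals of equal length, the worst-case rate of the best single-vector iterate is set by the center of the gap.
For every larger block size, it is set by the position of the jump.
Rates arbitrarily close to the slower one occur for Gaussian starting blocks, without deflation, once a single outlying eigenvalue is allowed.
No improvement of the bounds in \cite{XC} can therefore give the block method the single-vector guarantee \eqref{eq:fast}.

The loss comes from evaluating $s_t$ at Ritz values inside the gap, since the block subspace contains all the single-vector iterates.
If the gap is known, one can move the jump to its center.
This leaves $s_t(\vec H)$ unchanged, and by Lemma~\ref{lem:minres} it restores the rate $e^{-kg(0)}$ at every iteration.

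Our matrices are designed to be hard, and we do not claim that the slowdown is typical in applications.
We have not determined the worst rate for Gaussian blocks when no outlier is allowed, or the worst-case block rate for two prescribed intervals of unequal length.

\appendix
\section{Proofs of the auxiliary upper bounds}\label{sec:appendix}

The first proof interpolates the step function at the zeros of a residual polynomial, as in the harmonic approximation of \cite[\S4.3]{EFLSV}.
It controls the remainder through the classical representation of $1/r$ as the Laplace transform of a probability density \cite{Scho}.

\begin{proof}[Proof of Lemma~\ref{lem:minres}]
After a shift, we may assume $w=0$.
We must show that $\E_{k,i}(0)\le\|r(\vec H)\vec v_i\|$ for every $r(x)=\prod_{l=1}^k(1-\omega_lx)$ with $\omega_l\in\mathbb C$.
Replacing each $\omega_l$ by its real part does not increase $|r|$ on $\R$.
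By continuity, we may then assume that the $\omega_l$ are real, distinct, and nonzero.
Write
\[
 \frac1{r(x)}=\sum_{l=1}^k\frac{d_l}{1-\omega_lx}=R_+(x)+R_-(x),
\]
where $R_\pm$ collects the terms with $\pm\omega_l>0$.

Let $X=\sum_l\omega_l\xi_l$, where the $\xi_l$ are independent exponential variables of mean one.
The characteristic function of $X$ is $u\mapsto1/r(\ii u)$.
So its law is the linear combination, with coefficients $d_l$, of the laws of the $\omega_l\xi_l$.
Restricting this identity to each half-line gives
\[
 \phi(x):=\begin{cases}
 \phantom{-}R_-(x)=\phantom{-}\mathbb E[e^{xX};X<0],&x\ge0,\\
 -R_+(x)=-\mathbb E[e^{xX};X>0],&x<0.
 \end{cases}
\]
Thus $\phi$ takes values in $I=[-\mathbb P(X>0),\mathbb P(X<0)]$, an interval of length one that contains zero.
Also $s_0=p+r\phi$ on $\R$, where $p=rR_+$ is a polynomial of degree less than $k$.
By \eqref{eq:exact}, the error vector in column $i$ is
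\[
 \big(\phi(\vec H)-\vec Q_k\phi(\vec T_k)\vec Q_k^*\big)\,r(\vec H)\vec v_i .
\]
Both matrices in the parentheses are Hermitian with spectrum in $I$, so their difference has norm at most one.
\end{proof}

The second proof uses the Gauss--Radau modification of a Jacobi matrix and the Kantorovich inequality.

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Assume $\|\vec v\|=1$.
The run is exact at step $m$, so we may assume $k<m$.
For $j\le m$, take $\vec Q_j=[\vec q_0,\ldots,\vec q_{j-1}]$, so that $\vec T_j$ is the leading $j\times j$ block of $\vec J$.

We first claim that a real symmetric matrix $\vec M$ that agrees with $\vec T_j$, except possibly in the last diagonal entry, has at most one eigenvalue in $(\ell_-,\ell_+)$.
Otherwise, some unit combination $\vec y$ of two such eigenvectors has last entry zero.
Then $\vec H\vec Q_j\vec y=\vec Q_j\vec M\vec y$, and so
\[
 \big\|\big(\vec H-\tfrac12(\ell_-+\ell_+)\vec I\big)\vec Q_j\vec y\big\|<\tfrac12(\ell_+-\ell_-).
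\]
This is impossible, because $\vec H$ has no eigenvalue in the interval.

Choose $\ell\in(t,\ell_+)$ with $p_k(\ell)\ne0$.
Change the last diagonal entry of $\vec T_{k+1}$ to obtain a matrix $\vec M$ with $\vec M\vec p_k(\ell)=\ell\,\vec p_k(\ell)$.
By the claim, $\vec M$ has no eigenvalue in $(\ell_-,\ell)$.
For every $x$, only the last entry of $(\vec M-x\vec I)\vec p_k(x)$ can be nonzero.
That entry does not vanish on $(\ell_-,\ell)$, so it has constant sign there.
Consequently, $\vec p_k(t)$ is a positive multiple of $\vec A\vec p_k(w)$, where $\vec A=(\vec M-t\vec I)^{-1}(\vec M-w\vec I)$.

The matrix $\vec A$ is symmetric, and its eigenvalues lie between $\alpha=(w-\ell_-)/(t-\ell_-)>0$ and $\beta=(\ell-w)/(\ell-t)$.
Since $(\vec A-\alpha\vec I)(\beta\vec I-\vec A)$ is positive semidefinite, every $\vec y$ satisfies
\[
 (\alpha+\beta)\,\vec y^*\vec A\vec y\ge\|\vec A\vec y\|^2+\alpha\beta\|\vec y\|^2\ge2\sqrt{\alpha\beta}\,\|\vec A\vec y\|\,\|\vec y\|.
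\]
Take $\vec y=\vec p_k(w)$ and let $\ell\uparrow\ell_+$, so that $\beta/\alpha\to\chi$.
This gives
\begin{equation}\label{eq:angle}
 \vec p_k(t)^*\vec p_k(w)\ge\frac{2\sqrt\chi}{1+\chi}\,\|\vec p_k(t)\|\,\|\vec p_k(w)\|.
\end{equation}

Let $j\le k$ be the largest index with $p_j(t)p_j(w)>0$.
It exists because $p_0=1$.
The later terms of the inner product are nonpositive, so
\[
 \vec p_k(t)^*\vec p_k(w)\le\vec p_j(t)^*\vec p_j(w)\le\|\vec p_k(t)\|\,\|\vec p_j(w)\|.
\]
Together with \eqref{eq:kernel} and \eqref{eq:angle}, this shows that
\[
 \rho_j(w;\vec v)\le\frac{1+\chi}{2\sqrt\chi}\,\rho_k(w;\vec v).
\]
If $j=0$, the right side is at least one, and we are done because $\Esv_1(t;\vec v)\le1$ by Lemma~\ref{lem:minres}.
If $j\ge1$, then $p_j$ has the same sign at $w$ and $t$, and by the claim it has at most one zero in $(\ell_-,\ell_+)$, counted with multiplicity.
So $\vec T_j$ has no eigenvalue in $[w,t]$.
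Hence $\Esv_j(t;\vec v)=\Esv_j(w;\vec v)\le\rho_j(w;\vec v)$, again by Lemma~\ref{lem:minres}.
\end{proof}

\end{document}
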